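# The Price of Dimension for the Step Size of a Distributed Optimization Scheme

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study constant-step distributed gradient descent on a fixed network whose weight matrix is symmetric, doubly stochastic and primitive. The local costs have $L_i$-Lipschitz gradients and may be nonconvex. Their sum is $l$-strongly convex, with $\varepsilon=l/\sum_iL_i<1$. The critical step size is the threshold below which the iterates stay bounded for all such costs. We determine it exactly on every such network when the decision variable is scalar. In dimension $n$ it can be smaller on the same network, and we prove that the worst-case ratio of the two thresholds has order $\ln(2N)$, where $N=\min\{n,1/(1-\varepsilon)\}$. The ratio is thus unbounded, but only as $n$ grows and $\varepsilon$ approaches one. For equal $L_i$ and $\varepsilon\le1/4$, we give a formula for the critical step size that is accurate to absolute constants in every dimension.**

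## I. INTRODUCTION

Agents who minimize a sum of private costs over a network must settle on a step size, usually knowing little more than the network and a few bounds on curvature. Small steps are slow, and large steps can destabilize the whole system. It is therefore useful to know exactly where stability ends.

Kvaternik and Pavel [1] analyzed the scheme of Nedić and Ozdaglar [2] assuming strong convexity of the collective cost alone, so that individual costs may be concave. They obtained a sufficient step-size range and an ultimate bound on the estimation error. Their analysis is written for a scalar decision variable, with the comment that it extends to several variables.

Later work has sharpened the range. Write $P$ for the weight matrix of the $m$ agents and $L$ for the largest Lipschitz constant. Yuan, Ling and Yin [3] allow steps up to $(1+\lambda_{\min}(P))/L$ for convex local costs, and Zeng and Yin [4] carry their Lyapunov function over to nonconvex costs. Under the cost assumptions of [1], the best explicit range that we know is due to Choi and Kim [5]:

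$$\alpha<\frac{(l/m)\left(1-\|P-\frac1m\mathbf 1\mathbf 1^T\|\right)}{L\,(L+2l/m)}. \tag{1}$$

They show that it is asymptotically sharp for two agents with ill-conditioned costs. Choi [6] obtains a sharp range under the further hypothesis that a penalized cost is strongly convex. Network quantities finer than the spectral gap appear in [7] for convex stochastic problems, and numerical worst-case bounds for convex costs appear in [8].

These results do not identify the best range on a given network under the assumptions of [1]. Nor do they say whether the scalar setting of [1] loses anything. Is a step size that is safe for all scalar problems also safe for multivariable problems with the same network and constants? If not, by how much must it be reduced?

We find the exact scalar threshold and answer the first question in the negative. In the notation of the abstract, dividing the scalar threshold by $C\ln(2N)$ always suffices, where $C$ is an absolute constant. On networks built from hypercubes, division by at least $\frac12\ln(N/2)$ is necessary. We also show that the best range can exceed (1) by a factor of the order of the condition number, in every dimension.

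Our proof uses the Lyapunov function of [3], [4] and a discrete form of the IMS localization formula [11]. From work on small-set expansion [9], [10] we borrow three ideas: Gaussian rounding with logarithmic loss, dimension reduction followed by localization, and the hypercube as an extremal example. Two additional difficulties arise here. The costs are nonlinear, and the volume constraint is fixed by $\varepsilon$ and may not be relaxed by a constant factor. Lemmas 3.2 and 3.6 address them.

Section II fixes the model, Section III contains the proofs and their consequences, and Section IV lists what remains open.

### A. General Notation

The Euclidean norm is $|\cdot|$ for a single estimate and $\|\cdot\|$ for a stacked vector. We write $t_+=\max\{t,0\}$, $\phi=\frac1m\mathbf 1\mathbf 1^T$, and $1_U$ for the indicator of a set $U$. Products and functions of vectors in $\mathbb R^m$ are taken entrywise. The symbol $\xi$ denotes a standard Gaussian vector in $\mathbb R^n$, and $C$ denotes an absolute constant that may change from line to line. We set $1/0=\infty$.

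## II. PROBLEM SETTING

The agents $V=\{1,\dots,m\}$, $m\ge2$, minimize $J=J_1+\dots+J_m$ over $\mathbb R^n$. We fix constants $L_i>0$ and $0<l<\Lambda\triangleq\sum_iL_i$, and put $L=\max_iL_i$.

**A2.1:** Each $J_i:\mathbb R^n\to\mathbb R$ has an $L_i$-Lipschitz gradient, and $J$ is $l$-strongly convex. ♢

**A2.2:** The weight matrix $P\in\mathbb R_+^{m\times m}$ is symmetric, doubly stochastic and primitive. ♢

Under A2.2, $\gamma\triangleq1-\lambda_2(P)>0$ and $\lambda_{\min}(P)>-1$. Let $y^*$ minimize $J$, and let $d(x)$ stack the gradients $\nabla J_i(x_i)$. The algorithm is

$$x[k+1]=(P\otimes I_n)\,x[k]-\alpha\, d(x[k]). \tag{2}$$

For fixed $P$, $(L_i)$ and $l$, the *critical step size* $\alpha_n^*$ is the supremum of those $a$ such that $x[k]$ is bounded for all $\alpha\in(0,a)$, all costs on $\mathbb R^n$ satisfying A2.1, and all $x[0]$. Our goal is to compute $\alpha_1^*$ and compare it with $\alpha_n^*$.

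Define

$$\varepsilon=\frac l\Lambda,\qquad p=\frac{1-\varepsilon}2,\qquad N=\min\Big\{n,\frac1{1-\varepsilon}\Big\}.$$

Give agent $i$ the mass $\sigma_i=L_i/\Lambda$, and write $\sigma(U)=\sum_{i\in U}\sigma_i$ and $\langle u\rangle=\sum_i\sigma_iu_i$. For scalar or vector estimates, let

$$\mathcal E(x)=\frac1{2\Lambda}\sum_{i,j}P_{ij}|x_i-x_j|^2 .$$

Two numbers describe the scalar threshold. The first is

$$\bar\alpha=\lambda_{\min}\big(D^{-1/2}(I+P)D^{-1/2}\big)>0,\qquad D=\operatorname{diag}(L_i).$$

The second is the least $A\ge0$ such that

$$\langle(2w-1)u^2\rangle\le A\,\mathcal E(u)\quad\text{for all }u\in\mathbb R^m,\ w\in W, \tag{3}$$

where $W=\{w\in[0,1]^m:\langle w\rangle\le p\}$. To see that $A$ is finite, write $u=\bar u\mathbf 1+z$ with $\bar u=\langle u\rangle$. Then

$$\langle(2w-1)u^2\rangle\le-\varepsilon\bar u^2+2|\bar u|\langle|z|\rangle+\langle z^2\rangle\le\frac{\langle|z|\rangle^2}\varepsilon+\langle z^2\rangle, \tag{4}$$

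and connectivity bounds the right side by a multiple of $\mathcal E(u)$.

## III. MAIN RESULT

We translate coordinates so that $y^*=0$ and put $c_i=\nabla J_i(0)$, so that $\sum_ic_i=0$. The maps $h_i=(\nabla J_i-c_i)/L_i$ are 1-Lipschitz and vanish at the origin. The function

$$\Gamma(x)=-\sum_i\sigma_i\,x_i^Th_i(x_i)$$

measures how strongly the local gradients push the estimates away from $y^*$. Our first lemma reduces stability to a comparison of $\Gamma$ with $\mathcal E$.

**Lemma 3.1:** Suppose that A2.1 and A2.2 hold, and that $\Gamma\le B\mathcal E$ on $\mathbb R^{mn}$ for some $B\ge0$. If $0<\alpha<\min\{\bar\alpha,1/B\}$, then every trajectory of (2) satisfies

$$\limsup_{k\to\infty}\|x[k]-\mathbf 1\otimes y^*\|\le\frac{\alpha\sqrt{1+(mL/l)^2}}{\gamma\,(1-\alpha B)}\,\|d(\mathbf 1\otimes y^*)\|. \tag{5}$$

*Proof:* Let $\Phi(x)=\frac\Lambda2\mathcal E(x)+\alpha\sum_i(J_i(x_i)-J_i(0))$. One step of (2) sends $x$ to $x-s$, where $s=\nabla\Phi(x)$, and

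$$\Phi(x-s)-\Phi(x)\le-\tfrac12s^T\big((I+P-\alpha D)\otimes I_n\big)s. \tag{6}$$

The matrix in (6) is positive definite because $\alpha<\bar\alpha$.

Write $x_i=y+z_i$ with $\sum_iz_i=0$, so that $\Lambda\mathcal E(x)\ge\gamma\|z\|^2$. Integration along rays gives

$$\sum_i\big(J_i(x_i)-J_i(0)\big)=c^Tz-\Lambda\int_0^1\Gamma(tx)\frac{dt}t\ge c^Tz-\frac{\Lambda B}2\mathcal E(x).$$

Hence $\Phi(x)\ge\frac\gamma2(1-\alpha B)\|z\|^2-\alpha\|c\|\|z\|$, and $z$ is bounded on each sublevel set of $\Phi$. For bounded $z$, A2.1 gives $\sum_iJ_i(y+z_i)\ge\frac l2|y|^2-O(1+|y|)$, so $y$ is bounded there too. By (6), each trajectory is bounded and its limit points satisfy $\nabla\Phi=0$.

At such a point,

$$0=x^T\nabla\Phi(x)=\Lambda\mathcal E(x)-\alpha\Lambda\Gamma(x)+\alpha c^Tz,$$

which yields $\|z\|\le\alpha\|c\|/(\gamma(1-\alpha B))$. Also $\sum_i\nabla J_i(x_i)=0$, so $l|y|\le|\nabla J(y)|\le\sqrt mL\|z\|$. Since $\|x\|^2=m|y|^2+\|z\|^2$, (5) follows. ■

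To connect $\Gamma$ with (3), define for $y\neq0$

$$w_i(y)=\frac12-\frac{y^Th_i(y)}{2|y|^2},\qquad\text{so that}\qquad\Gamma(x)=\sum_{i:\,x_i\ne0}\sigma_i\big(2w_i(x_i)-1\big)|x_i|^2 .$$

We also use $f_i(y)=\frac12|y|^2-\big(J_i(y)-J_i(0)-c_i^Ty\big)/L_i$. Its gradient $y-h_i(y)$ is monotone and vanishes at the origin, so $f_i$ is convex and nonnegative.

**Lemma 3.2:** Suppose that A2.1 holds, and let $y,y'\ne0$.

(a): $w(y)\in W$.

(b): $|w_i(y)-w_i(y')|\le|y-y'|/|y|$.

(c): For any $x$, the set $T=\{i:1\le|x_i|\le2,\ w_i(x_i)\ge\frac14\}$ has $\sigma(T)\le112np$.

*Proof:* Part (a) follows from $|h_i(y)|\le|y|$ and $y^T\nabla J(y)\ge l|y|^2$. For (b), the identity $\big|y/|y|^2-y'/|y'|^2\big|=|y-y'|/(|y||y'|)$ gives

$$2|w_i(y)-w_i(y')|\le\frac{|h_i(y)-h_i(y')|}{|y|}+|h_i(y')|\frac{|y-y'|}{|y||y'|}\le\frac{2|y-y'|}{|y|}.$$

For (c), let $i\in T$ and $b_i=\nabla f_i(x_i)$. Since $b_i^Tx_i=2w_i(x_i)|x_i|^2$, we have $|b_i|\ge\frac12$. Convexity gives $f_i(y)\ge b_i^Ty-2|b_i|$. Thus $f_i(4\xi)\ge1$ on the event $b_i^T\xi\ge|b_i|$, whose probability exceeds $1/7$. Strong convexity of $J$ gives $\sum_i\sigma_if_i(y)\le p|y|^2$. Taking expectations at $y=4\xi$, we obtain $\sigma(T)/7\le16np$. ■

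For $v\in\mathbb R^m_+$, choose $\tau=\tau(v)\ge0$ with $\sigma\{v>\tau\}\le p\le\sigma\{v\ge\tau\}$. Choose $w^v\in W$ equal to one on $\{v>\tau\}$ and zero on $\{v<\tau\}$, with $\langle w^v\rangle=p$. For every $w\in W$ and every nondecreasing $F\ge0$,

$$\langle wF(v)\rangle\le\langle w^vF(v)\rangle, \tag{7}$$

because $(w^v-w)(F(v)-F(\tau))\ge0$ entrywise and $\langle w^v-w\rangle\ge0$. This observation settles the scalar case.

**Lemma 3.3:** If $n=1$ and A2.1 and A2.2 hold, then $\Gamma\le A\mathcal E$.

*Proof:* For almost every $t$, the vector $a(t)$ with entries $\frac12f_i''(t)$ exists and lies in $W$. For $x\ge0$, we apply (7) at each $t$:

$$\Gamma(x)=2\int_0^\infty\big\langle a(t)\,x\,1_{\{x>t\}}\big\rangle\,dt-\langle x^2\rangle\le\langle(2w^x-1)x^2\rangle\le A\mathcal E(x).$$

Reflecting the costs covers $x\le0$. For general $x$, use $\Gamma(x)=\Gamma(x_+)+\Gamma(-(-x)_+)$ and $\mathcal E(x)\ge\mathcal E(x_+)+\mathcal E((-x)_+)$. ■

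That argument relies on the ordering of the real line. For $n>1$ we shall instead turn $x$ into a family of scalar vectors and apply two consequences of (3).

**Lemma 3.4:** Let $v\in\mathbb R_+^m$, $\tau=\tau(v)$ and $\Theta(v)=\langle v\min\{v,|v-\tau|\}\rangle$. For all $U\subset V$ and $w\in W$,

$$\langle1_Uv^2\rangle\le2A\mathcal E(v)+\frac{2\sigma(U)}p\langle v^2\rangle, \tag{8}$$

$$\langle(2w-1)v^2\rangle+\Theta(v)\le4A\mathcal E(v). \tag{9}$$

*Proof:* Applying (3) to $(v-\tau)_+$ with the weight $1_{\{v>\tau\}}$ gives $\langle(v-\tau)_+^2\rangle\le A\mathcal E(v)$. Then (8) follows from $v^2\le2(v-\tau)_+^2+2\tau^2$ and $p\tau^2\le\langle v^2\rangle$.

Next let $\tilde v=(2v-\tau)_+$, so that $\mathcal E(\tilde v)\le4\mathcal E(v)$. Where $v\ge\tau$ we have $\tilde v-v=v-\tau$. Where $v<\tau$ we have $v-\tilde v=\min\{v,\tau-v\}$. Therefore

$$(2w^v-1)(\tilde v^2-v^2)\ge v\min\{v,|v-\tau|\}.$$

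Average this inequality, apply (3) to $(\tilde v,w^v)$, and use (7) to obtain (9). ■

For the next two lemmas, fix costs satisfying A2.1 and a state $x$. Put $S=\{i:1\le|x_i|\le2\}$ and $\rho_{ij}=|x_i-x_j|$. For $u\in\mathbb R_+^m$ supported in $S$, define

$$\Gamma_x(u)=\sum_{i\in S}\sigma_i\big(2w_i(x_i)-1\big)u_i^2,$$

$$\mathcal E_x(u)=\frac1{2\Lambda}\sum_{i,j}P_{ij}\big[(u_i-u_j)^2+u_iu_j\rho_{ij}^2\big]\ge\mathcal E(u).$$

Call $U\subset S$ *$b$-good* if $\Gamma_x(u)\le bA\,\mathcal E_x(u)$ for all $u\ge0$ supported in $U$. A *$K$-partition* of $U$ is a family of functions $\chi_s:U\to\mathbb R_+$, with $s$ ranging over a measure space, such that

$$\int\chi_s(i)^2ds=1,\qquad\int\big(\chi_s(i)-\chi_s(j)\big)^2ds\le K\rho_{ij}^2\qquad(i,j\in U).$$

**Lemma 3.5:** For a $K$-partition of $U$ and any $u\ge0$ supported in $U$,

$$\int\mathcal E_x(\chi_su)\,ds\le(1+K)\,\mathcal E_x(u). \tag{10}$$

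If the support of every $\chi_s$ is $b$-good, then $U$ is $(1+K)b$-good.

*Proof:* For $i,j\in U$ we have $\int\chi_s(i)\chi_s(j)\,ds\le1$ and

$$\int\big(\chi_s(i)u_i-\chi_s(j)u_j\big)^2ds=(u_i-u_j)^2+u_iu_j\int\big(\chi_s(i)-\chi_s(j)\big)^2ds.$$

Terms with an endpoint outside $U$ are unchanged after integration. This proves (10). The second claim follows because $\int\Gamma_x(\chi_su)\,ds=\Gamma_x(u)$. ■

We now show that a tight cluster of estimates costs only a constant factor, whatever its mass and whatever the dimension. The agents evaluate their gradients at different points, so the numbers $w_i(x_i)$ need not obey the constraint defining $W$. A random perturbation makes the surplus $\Theta$ in (9) large enough to cover the discrepancy.

**Lemma 3.6:** If $U\subset S$ and $\rho_{ij}\le\delta_0\triangleq1/512$ for all $i,j\in U$, then $U$ is $C$-good.

*Proof:* We may assume that $u_i>0$ on $U$. Fix $o\in U$, put $a_i=(x_i-x_o)/\delta_0$, and let $\eta_i$ be $\xi^Ta_i/4$ clipped to $[-\frac12,\frac12]$. Since $\mathbb E\eta_i=0$, the functions $\chi_\xi(i)=\sqrt{1+\eta_i}$ form a $\delta_0^{-2}$-partition of $U$. Set $v=\chi_\xi u$.

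Because $|a_i|\le1$, each $\eta_i$ is clipped with probability less than $0.05$. Moreover, $|\xi^T(a_i-a_j)|\ge\frac12|a_i-a_j|$ with probability greater than $0.6$. Hence

$$\mathbb E|\eta_i-\eta_j|\ge\tfrac1{16}|a_i-a_j|=32\rho_{ij}. \tag{11}$$

Let $Z=\langle u^2\rangle$, $q_i=\sigma_iu_i^2/Z$ and $\vartheta(t)=\min\{1,|t|\}$. Since $v_i^2\ge u_i^2/2$ and $\min\{1,|1-e^t|\}\ge\vartheta(t)/2$,

$$v_i\min\{v_i,|v_i-\tau|\}\ge\tfrac14u_i^2\,\vartheta(\ln v_i-\ln\tau),\qquad i\in U.$$

Here $\tau=\tau(v)$, and the last factor is read as one if $\tau=0$. Subadditivity of $\vartheta$ gives

$$\Theta(v)\ge\frac Z8\sum_{i,j\in U}q_iq_j\,\vartheta(\ln v_i-\ln v_j).$$

Replacing $\xi$ by $-\xi$ changes $\ln v_i-\ln v_j$ by an amount of magnitude $|\operatorname{artanh}\eta_i-\operatorname{artanh}\eta_j|\ge|\eta_i-\eta_j|$. As $|\eta_i-\eta_j|\le1$, the two corresponding values of $\vartheta$ sum to at least $|\eta_i-\eta_j|$. By (11),

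$$\mathbb E\,\Theta(v)\ge2Z\sum_{i,j\in U}q_iq_j\rho_{ij}.$$

The vector $\bar w=\sum_{j\in U}q_jw(x_j)$ belongs to $W$ by Lemma 3.2(a). Using Lemma 3.2(b), then $\mathbb Ev^2=u^2$, and then (9) and (10), we conclude that

$$\begin{aligned}\Gamma_x(u)&\le\langle(2\bar w-1)u^2\rangle+2Z\sum_{i,j\in U}q_iq_j\rho_{ij}\\&\le\mathbb E\big[\langle(2\bar w-1)v^2\rangle+\Theta(v)\big]\le4(1+\delta_0^{-2})A\,\mathcal E_x(u).\qquad■\end{aligned}$$

The next lemma uses two classical facts. Any set of at most $M$ points in a Euclidean space, $M\ge2$, admits a map $F$ into $\mathbb R^\nu$, with $\nu\le C\ln M$, that multiplies each distance by a factor in $[\frac12,1]$ (Johnson and Lindenstrauss [12]). A 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space (Kirszbraun [13]).

**Lemma 3.7:** Under A2.1 and A2.2, $\Gamma\le CA\ln(2N)\,\mathcal E$ on $\mathbb R^{mn}$.

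*Proof:* Let $\delta=\delta_0/20$ and $M=48\min\{112n,1/p\}$, so that $1\le\ln M\le C\ln(2N)$. The set $T\subset S$ of Lemma 3.2 has $\sigma(T)\le Mp/48$.

Call $i\in S$ *heavy* if $\sigma\{j\in T:\rho_{ij}\le\delta\}>p/48$. Choose a maximal family of heavy agents whose estimates are more than $2\delta$ apart, and call those estimates *centers*. Their $\delta$-balls are disjoint, so there are at most $M$ centers. Let $r_i$ be the distance from $x_i$ to the nearest center, or $\infty$ if there is none. Put

$$U_1=\{i\in S:r_i<3\delta\},\qquad U_2=\{i\in S:r_i>2\delta\}.$$

By maximality, $U_2$ contains no heavy agent.

*(i): $U_1$ is $C\ln M$-good.* Take a 1-Lipschitz map $F:\mathbb R^n\to\mathbb R^\nu$, with $\nu\le C\ln M$, that shrinks distances between centers by at most a factor of two. With $a=\delta/\sqrt\nu$, let

$$\Psi(t)=\prod_{k=1}^\nu\sqrt{2/a}\,\cos(\pi t_k/a)$$

on $[-a/2,a/2]^\nu$, and let $\Psi=0$ elsewhere. Then $\int\Psi^2=1$, and for $e\in\mathbb R^\nu$,

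$$\int\big(\Psi(t+e)-\Psi(t)\big)^2dt\le\int(e^T\nabla\Psi)^2=\pi^2|e|^2/a^2 .$$

Thus $\chi_s(i)=\Psi(F(x_i)-s)$, $s\in\mathbb R^\nu$, is a $(\pi^2\nu/\delta^2)$-partition of $U_1$.

If $i$ and $j$ lie in the support of one $\chi_s$, then $|F(x_i)-F(x_j)|\le\delta$. The images of their nearest centers are then within $7\delta$, so those centers are within $14\delta$, and $\rho_{ij}\le20\delta=\delta_0$. Lemmas 3.5 and 3.6 give the claim.

*(ii): $U_2$ is $C\ln M$-good.* Let $\beta=\sqrt{8\ln M}/\delta$, and let $\chi_s(i)^2$ be the density of $\beta x_i+\xi$ at $s\in\mathbb R^n$. Since $\int\chi_s(i)\chi_s(j)\,ds=e^{-\beta^2\rho_{ij}^2/8}$, this is a $(\beta^2/4)$-partition. For $i\in T$ define

$$R_i(s)=\sigma\{j\in T:|s-\beta x_j|\le|s-\beta x_i|\},$$

and let $T_s=\{i\in T:R_i(s)\le p/12\}$. Considering the member of $T_s$ with the largest $|s-\beta x_i|$ shows that $\sigma(T_s)\le p/12$.

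Fix $i\in T\cap U_2$ and let $s=\beta x_i+\xi$. Agents with $\rho_{ij}\le\delta$ contribute at most $p/48$ to $R_i(s)$, because $i$ is not heavy. Any other $j\in T$ is counted with probability $\Pr\{\xi_1\ge\beta\rho_{ij}/2\}\le e^{-\beta^2\delta^2/8}=1/M$. Hence $\mathbb ER_i(s)\le p/24$, and Markov's inequality gives $\Pr\{i\in T_s\}\ge\frac12$.

For $u\ge0$ supported in $U_2$, (8) and (10) now yield

$$\tfrac12\langle1_Tu^2\rangle\le\int\langle1_{T_s}(\chi_su)^2\rangle\,ds\le2\big(1+\tfrac{\beta^2}4\big)A\,\mathcal E_x(u)+\tfrac16\langle u^2\rangle .$$

The factor $2w_i(x_i)-1$ is at most $1$ on $T$ and at most $-\frac12$ on $S\setminus T$. Therefore

$$\Gamma_x(u)\le\tfrac32\langle1_Tu^2\rangle-\tfrac12\langle u^2\rangle\le6\big(1+\tfrac{\beta^2}4\big)A\,\mathcal E_x(u).$$

*(iii): $S$ is $C\ln M$-good.* Let $t_i$ be $r_i/\delta-2$ clipped to $[0,1]$. The two functions $\cos(\pi t_i/2)$ and $\sin(\pi t_i/2)$ form a $\pi^2/(4\delta^2)$-partition of $S$. Their supports are $U_1$ and $U_2$, so Lemma 3.5 applies.

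*(iv): Summing over scales.* Fix a Lipschitz function $\psi\ge0$, supported in $[1,2]$, with $\int\psi(t)^2t^{-3}dt=1$. For $R>0$ put $u_i^R=R\,\psi(|x_i|/R)$. Then $\int_0^\infty(u_i^R)^2\,dR/R=|x_i|^2$.

The costs $J_i(Ry)/R^2$ satisfy A2.1 with the same constants. Applying (iii) to these costs at the state $x/R$ gives

$$\sum_{i:\,x_i\neq0}\sigma_i\big(2w_i(x_i)-1\big)(u_i^R)^2\le\frac{CA\ln M}{2\Lambda}\sum_{i,j}P_{ij}\Big[(u_i^R-u_j^R)^2+u_i^Ru_j^R\frac{\rho_{ij}^2}{R^2}\Big].$$

Each bracket is at most $C\rho_{ij}^2$. It vanishes unless $R\in[|x_i|/2,|x_i|]\cup[|x_j|/2,|x_j|]$, a set of measure at most $2\ln2$ under $dR/R$. Integrating against $dR/R$ completes the proof. ■

We can now state the main result.

**Theorem 3.1:** There is an absolute constant $C\ge2$ for which the following hold.

(a): For every $P$ satisfying A2.2, all $L_i>0$ and all $l\in(0,\Lambda)$,

$$\alpha_1^*=\min\{\bar\alpha,1/A\}.$$

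For $0<\alpha<\alpha_1^*$, all scalar costs satisfying A2.1 obey (5) with $B=A$.

(b): For the same data and every $n$,

$$\frac{\alpha_1^*}{C\ln(2N)}\le\alpha_n^*\le\alpha_1^*. \tag{12}$$

For positive $\alpha$ below the left side, all costs on $\mathbb R^n$ satisfying A2.1 obey (5) with $B=CA\ln(2N)$.

(c): For every $n$ and every $\varepsilon\in(0,1)$, there is a network satisfying A2.2, with $L_i=1$ and $l=\varepsilon m$, on which

$$\alpha_1^*/\alpha_n^*\ge\max\{1,\tfrac12\ln(N/2)\}. \tag{13}$$

If $n\ge2/(1-\varepsilon)$, the lazy random walk on the $(n-1)$-dimensional hypercube has $\alpha_1^*/\alpha_n^*\ge\operatorname{artanh}(\varepsilon)/\varepsilon>1$.

*Proof:* *(a), (b).* The lower bounds on the thresholds, and (5), follow from Lemmas 3.1, 3.3 and 3.7. It remains to prove $\alpha_n^*\le\min\{\bar\alpha,1/A\}$ for every $n$.

When the $J_i$ are quadratic forms, (2) is a linear iteration with a symmetric matrix. The quadratic form of that matrix is $\|x\|^2+\Lambda(\alpha\Gamma(x)-\mathcal E(x))$. Hence some trajectory diverges exponentially whenever

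$$\alpha\,\Gamma(x)>\mathcal E(x)\quad\text{for some }x. \tag{14}$$

If $\alpha>1/A$, choose $u$ and $w\in W$ with $\alpha\langle(2w-1)u^2\rangle>\mathcal E(u)$. The costs $J_i(y)=\frac12L_i(1-2w_i)|y|^2$ satisfy A2.1, and (14) holds at $x_i=u_ie$ for any unit vector $e$. If $\alpha>\bar\alpha$, the costs $\frac12L_i|y|^2$ produce an eigenvalue below $-1$.

*(c).* For $n\le3$, (13) follows from (12). Assume then that $n\ge4$ or $n\ge1/p$. Put

$$\nu=n-1,\qquad\kappa=\lceil1/(np)\rceil,\qquad p'=\kappa p,\qquad\varepsilon'=1-2p'.$$

Either $\kappa=1$ or $p'<2/n$. In both cases, $1/n\le p'<\frac12$ and $1/p'\ge N/2$.

Let $Q$ be the lazy walk on $\{\pm1\}^\nu$, with diagonal entries $\frac12$ and entries $1/(2\nu)$ between neighbors. Take $\kappa$ copies of the cube, so that $m=\kappa2^\nu$, and set

$$P=(1-t)(I_\kappa\otimes Q)+t\phi,\qquad0<t<1.$$

When $\kappa=1$ we also allow $t=0$. Then A2.2 holds, and $\bar\alpha\ge1$ because $P$ is positive semidefinite.

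*Scalar costs.* Let $\mathbb E$ denote the uniform average over one cube. The logarithmic Sobolev inequality [14] states that

$$\operatorname{Ent}(u^2)\triangleq\mathbb E\Big[u^2\ln\frac{u^2}{\mathbb Eu^2}\Big]\le2\nu\,\mathbb E[u\,(I-Q)u].$$

By Jensen's inequality, $\mathbb E[gu^2]\le\operatorname{Ent}(u^2)$ whenever $\mathbb Ee^g\le1$.

Any $w\in W$ has average at most $p'$ on each cube. With $s=\ln\frac{1-p'}{p'}=2\operatorname{artanh}\varepsilon'$, convexity gives

$$\mathbb Ee^{s(2w-1)}\le p'e^s+(1-p')e^{-s}=1.$$

Thus $s\,\mathbb E[(2w-1)u^2]\le2\nu\,\mathbb E[u(I-Q)u]$ on each cube. Averaging over the cubes gives $A\le\nu/((1-t)\operatorname{artanh}\varepsilon')$. Since $\operatorname{artanh}\varepsilon'\le\frac12\ln\nu<\nu$ and $\bar\alpha\ge1$, part (a) yields

$$\alpha_1^*\ge(1-t)\operatorname{artanh}(\varepsilon')/\nu. \tag{15}$$

*Costs on $\mathbb R^n$.* Give vertex $\theta$ of the first cube the cost

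$$J_\theta(y)=\tfrac12|y|^2-(b_\theta^Ty)^2,\qquad b_\theta=\Big(\sqrt{p'},\ \sqrt{\tfrac{1-p'}\nu}\,\theta\Big),$$

and give every other agent the cost $\frac12|y|^2$. Each $b_\theta$ is a unit vector, so every Hessian has norm one. Because $np'\ge1$,

$$\mathbb E[b_\theta b_\theta^T]=\operatorname{diag}\big(p',\tfrac{1-p'}\nu I_\nu\big)\preceq p'I_n .$$

The Hessian of $J$ is therefore at least $m(1-2p'/\kappa)I_n=\varepsilon mI_n$, and A2.1 holds.

Take the unit vectors $x_\theta=(\sqrt{1-\varepsilon'^2},\ \varepsilon'\theta/\sqrt\nu)$ on the first cube, and zero elsewhere. Then $b_\theta^Tx_\theta=\sqrt{1-p'}$, so $\Gamma(x)=\varepsilon'/\kappa$. The coordinates of $\theta$ are eigenvectors of $I-Q$ with eigenvalue $1/\nu$, so $\mathcal E(x)\le(\varepsilon'^2/\nu+t)/\kappa$. By (14),

$$\alpha_n^*\le\varepsilon'/\nu+t/\varepsilon'. \tag{16}$$

If $n\ge1/p$, then $\kappa=1$ and $\varepsilon'=\varepsilon$, and taking $t=0$ proves the hypercube claim. In general, the inequality $\ln(1+\varepsilon')\ge\varepsilon'\ln2$ gives

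$$\frac{\operatorname{artanh}\varepsilon'}{\varepsilon'}>\frac12\ln\frac2{1-\varepsilon'}=\frac12\ln\frac1{p'}\ge\frac12\ln\frac N2 .$$

For small enough $t$, (13) follows from (12), (15) and (16). ■

For ill-conditioned problems the theorem takes a more explicit form. With $\dagger$ denoting the pseudoinverse, let

$$G(P)=\frac1m\max_{s\in[-1,1]^m}s^T(I-P)^\dagger s\le\frac1\gamma .$$

**Corollary 3.1:** Suppose that A2.2 holds, $L_i=L$ for all $i$, and $\varepsilon\le\frac14$. Then, for every $n$, $\alpha_n^*$ is within absolute constant factors of

$$\frac1L\min\Big\{1+\lambda_{\min}(P),\ \gamma,\ \frac\varepsilon{G(P)}\Big\}. \tag{17}$$

*Proof:* Rescale so that $L=1$. Then $\bar\alpha=1+\lambda_{\min}(P)$ and $N\le\frac43$, so it suffices to show that $A$ is comparable to $1/\gamma+G(P)/\varepsilon$. By duality, $G(P)$ is the least constant with $\langle|z|\rangle^2\le G(P)\mathcal E(z)$ whenever $\langle z\rangle=0$. Hence (4) gives $A\le G(P)/\varepsilon+1/\gamma$.

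For the converse, let $u\in\mathbb R^m$. Choose $\tau_1$ and $\tau_2$ with

$$\sigma\{u<\tau_1\}\le p\le\sigma\{u\le\tau_1\},\qquad\sigma\{u>\tau_2\}\le p\le\sigma\{u\ge\tau_2\}.$$

Then $\tau_1\le\tau_2$, since $2p<1$. Write $u-\tau_1=(u-\tau_2)_+-(\tau_1-u)_++v$, where $v$ is $u-\tau_1$ clipped to $[0,\tau_2-\tau_1]$. By (3), each of the first two terms has mean square at most $A\mathcal E(u)$. The vector $v$ attains each endpoint of its interval on a set of mass at least $p$. So (3) also gives $(3p-1)(\tau_2-\tau_1)^2\le A\mathcal E(u)$. As $p\ge\frac38$, the variance of $u$ is at most $(2+\sqrt8)^2A\mathcal E(u)$, and thus $1/\gamma\le24A$.

Finally let $\langle z\rangle=0$, $s=\frac12(\operatorname{sign}z-\langle\operatorname{sign}z\rangle)$ and $\bar u=p\langle|z|\rangle/\varepsilon$. Averaging (3) over the two pairs $(u,w)=(\bar u\pm z,\ p(1\pm s))$ gives

$$p^2\langle|z|\rangle^2/\varepsilon-\varepsilon\langle z^2\rangle\le A\mathcal E(z).$$

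Hence $p^2G(P)/\varepsilon\le A+\varepsilon/\gamma\le7A$. ■

*Remark 3.1:* Every stability claim above comes with the ultimate bound (5), and every instability comes from exponential divergence with quadratic costs. The theorem is therefore unchanged if $\alpha_n^*$ is defined through an ultimate bound independent of $x[0]$, as in [1]. In particular, part (a) gives the largest step-size threshold that any analysis under the assumptions of [1] can reach. The order $O(\alpha)$ of the error in (5) was already known for smaller steps [5]. ♢

*Remark 3.2:* The range (17) can be much larger than (1). Let $\varepsilon\le\frac14$ and $m\ge1/\varepsilon$. Join the first $m-1$ agents to one another with weight $1/(2m)$, and join agent $m$ to each of them with weight $\varepsilon/(2m)$. Then $I-P$ has the eigenvalue $\gamma=\varepsilon/2$, with eigenvector $1_{\{m\}}-\mathbf 1/m$, and its other nonzero eigenvalues lie in $[\frac14,\frac12]$. It follows that $G(P)\le4+8/(\varepsilon m)\le12$. So $\alpha_n^*$ has order $\varepsilon/L$ in every dimension, whereas (1) allows at most $\varepsilon^2/(2L)$. ♢

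*Remark 3.3:* Dimension matters already for three agents in the plane. Take $P=\phi$, $L_i=1$ and $\varepsilon<\frac13$. For quadratic costs with Hessians $H_i$ and $\alpha<1$, a Schur complement shows that (14) fails exactly when $\frac13\sum_i(I+\alpha H_i)^{-1}\preceq I$. For $n=1$, (7) shows that the extremal Hessians are $-1$, $3\varepsilon$ and $1$, which gives

$$\alpha_1^*=\frac{\sqrt{1+27\varepsilon^2}-1}{9\varepsilon}.$$

For $n=2$, take $H_i=I-2(1-\varepsilon)b_ib_i^T$, with unit vectors $b_i$ at mutual angles of $120^\circ$. This gives $\alpha_2^*\le\varepsilon/(1-2\varepsilon)$. Hence $\liminf_{\varepsilon\to0}\alpha_1^*/\alpha_2^*\ge\frac32$. ♢

## IV. CONCLUSIONS

For smooth local costs with a strongly convex sum, on a fixed network satisfying A2.2, we have found the exact scalar step-size threshold. We have also shown that the worst-case loss in passing to $n$ variables has order $\ln(2\min\{n,1/(1-\varepsilon)\})$. Our upper constant is large and has not been optimized. The best constant remains open, as does the question of whether the ratio $3/2$ of Remark 3.3 is the largest possible as $\varepsilon\to0$.
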